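\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\tr}{tr}

\title{The Cost of a Wrong Clipping Threshold in\\ Differentially Private Regression via Gradient Boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how fast gradient boosting removes the bias caused by clipping in differentially private linear regression. For a model with only an intercept, the BoostedAdaSSP algorithm of Tang et al.\ is known to remove it geometrically fast at any threshold. We show that regression is different. With $n$ samples, Gaussian label noise, $\mu$-Gaussian differential privacy and any fixed number $p\ge3$ of features, the worst-case risk after $T$ rounds is $\Theta(1/T+T^2/(n\mu))$ at every fixed threshold. The best choice of $T$ therefore gives $(n\mu)^{-1/3}$, the cube root of the optimal rate. We then give a variant that uses the same kind of private releases and attains the optimal rate $1/(n\mu)$ on every design in logarithmically many rounds. For misspecified labels, we show that the exponent of the $1/T$ term persists while the least squares residuals are at most a third of the threshold, and tends to zero as they approach it.
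\end{abstract}

\section{Introduction}

Private linear regression algorithms usually clip the labels, at a threshold chosen before the data are seen. If the threshold is too small, a one-shot method such as AdaSSP \cite{Wan18} has a bias that no amount of data removes. Tang et al.\ \cite{TAK23} proposed BoostedAdaSSP, which releases the Gram matrix once and then repeatedly regresses the clipped residuals on the features. It performs well in their experiments. Their main explanation concerns the estimation of a Gaussian mean. There the bias decays geometrically for every threshold, so $O(\log n)$ rounds give a nearly optimal estimate.

We ask what this theorem becomes when there are features. A guarantee in terms of the smallest eigenvalue of the design would not settle the matter: AdaSSP has a guarantee for every design, and inverting the Gram matrix is supposed to make conditioning irrelevant. We show that boosting does remove the bias on every design, at the dimension-free rate $1/T$, and that this rate cannot be improved. Together with the privacy noise, this determines the worst-case risk for every number of rounds (Theorem~\ref{thm:main}). Its minimum is of order $(n\mu)^{-1/3}$, and one instance forces this value for all $T$.

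The obstruction is easy to describe. Suppose that a feature is irrelevant to the label, equals $1$ on an $h^{-3}$ fraction of the rows, and has size $h^{-2}$ on a constant fraction of the others. Clipping gives it a spurious correlation of order $h^{-2}$ with the label. The inverse Gram matrix turns this into a coefficient of order $h$. Since the residuals are clipped, each later round can lower that coefficient by only a constant. For about $h$ rounds, the risk stays near $h^{-3}\cdot h^2=1/h$.

This suggests a repair, which is to keep the ridge large until most of the clipping has stopped. Changing the ridge between rounds costs no privacy. We show that a data-independent decreasing ridge, followed by averaging, attains the optimal rate for every threshold and every design (Theorem~\ref{thm:anneal}). The number of rounds needs only to exceed a multiple of $\log n$, and using more rounds does not weaken the bound.

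Finally, we drop the assumption that the linear model is correct (Theorem~\ref{thm:misspec}). Without noise, BoostedAdaSSP is Huber's modified residuals algorithm \cite[Section 7.8]{Hub81}. If the least squares residuals are at most a third of the threshold, we show that it reaches the exact least squares solution in $\Theta(n^{1/3})$ rounds in the worst case. If they are close to the threshold, its convergence exponent can be arbitrarily small, even though no residual of the solution is clipped.

Our rates are tight in $n$, $\mu$ and $T$. We do not determine the optimal dependence on the dimension or on the ratio of the signal to the threshold, and we report no experiments.

\subsection{Additional Related Work}

The closest work is \cite{TAK23}, from which we take the comparison with an infinite-sample algorithm. Its guarantee for regression assumes lossless clipping. Iterative Hessian Mixing \cite{LSS26} also preconditions clipped residuals and improves on the bounds of AdaSSP. Its analysis takes the threshold above a multiple of both the label bound and the parameter norm, so that clipping does not occur. Private robust regression \cite{ABL23,CYZZ26} allows active clipping but relies on local strong convexity, and the preconditioned analysis of \cite{KKR26} assumes curvature bounded below along the path. The estimator of \cite{BHH24} requires small leverage scores. We know of no earlier upper or lower rate for BoostedAdaSSP on arbitrary designs with active clipping. The rate $1/(n\mu)$ itself is familiar when the scale of the data is known \cite{Wan18}.

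The textbook $O(1/T)$ bound for gradient descent applies to the Huber objective. We need the squared distance to the minimizer, which that objective does not control uniformly over designs. In Hilbert space, convex gradient flows need not converge in distance \cite{Bai78}, although they do for even objectives \cite{Bru75}. Our upper bound borrows an idea from the analysis of matching pursuit \cite{DT96}, which is to track the coefficient mass of the residual; see \cite{KS23} for sharp rates in that setting. Decreasing regularization appears in nonstationary iterated Tikhonov methods \cite{HG98} and in Newton methods for self-concordant losses \cite{MBR19}.

\section{Preliminaries}

The design $X\in\R^{n\times p}$ is deterministic, with rows satisfying $\|x_i\|\le1$. The labels are $y=X\theta^*+\eps$, where $\|\theta^*\|\le B$. Unless stated otherwise, the $\eps_i$ are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$. Put
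\[
X^*=X^\top/n,\qquad H=X^*X,\qquad \langle u,v\rangle_n=\tfrac1n\textstyle\sum_iu_iv_i,\qquad \|v\|_A^2=v^\top Av .
\]
The risk of $\theta$ is $\cE(\theta)=\|\theta-\theta^*\|_H^2$. The map $\clip_\tau$ projects each coordinate onto $[-\tau,\tau]$. If $A\succ0$ and $H\preceq LA$, then
\begin{equation}\label{eq:adj}
\|X^*g\|_{A^{-1}}^2=\sup_{\|v\|_A=1}\langle g,Xv\rangle_n^2\le L\|g\|_n^2 .
\end{equation}

\subsection{Differential Privacy (DP)}

Two datasets are neighbors if they differ in one row. An algorithm is $\mu$-Gaussian differentially private ($\mu$-GDP) if testing between its outputs on neighbors is at least as hard as testing $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$. We use three facts from \cite{DRS22}. Adding $\mathcal N(0,S^2I/\mu^2)$ to a statistic of $\ell_2$-sensitivity $S$ is $\mu$-GDP. Under adaptive composition, the squares of the parameters add. For datasets differing in $j$ rows, the parameter is $j\mu$. Throughout, $0<\mu\le1$.

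\section{Improved BoostedAdaSSP via Ridge Annealing}

\subsection{BoostedAdaSSP}

The algorithm releases $\widehat H$, a symmetric Gaussian perturbation of $H$ with entry variance $6/(n\mu)^2$. It also releases $\widehat\lambda_{\min}$, a perturbation of $\lambda_{\min}(H)$ with variance $3/(n\mu)^2$. It then forms $A=\widehat H+\lambda I$ and, starting at $\theta_0=0$, performs $T$ rounds of
\begin{equation}\label{eq:boost}
\theta_{t+1}=\theta_t+A^{-1}\big(X^*\clip_\tau(y-X\theta_t)+\xi_t\big),\qquad
\xi_t\sim\mathcal N(0,\sigma_T^2I),\quad \sigma_T^2=\frac{12\tau^2T}{(n\mu)^2}.
\end{equation}

Fix a failure probability $\beta\in(0,1/10]$ and write
\[
k=p+\log(1/\beta),\qquad \eta=C_0\sqrt k/(n\mu).
\]
Here $C_0\ge4$ is an absolute constant for which both $\|\widehat H-H\|$ and $|\widehat\lambda_{\min}-\lambda_{\min}(H)|$ are at most $\eta$ with probability at least $1-\beta$ \cite[Corollary 4.4.8]{Ver18}. Up to the calibration of $\eta$, the ridge rule of AdaSSP is $\lambda=(3\eta-(\widehat\lambda_{\min}-\eta)_+)_+$.\footnote{The pseudocode in \cite{TAK23} writes the noisy eigenvalue itself in place of $\lambda$. We follow the rule of \cite{Wan18}, to which its text refers.} On the event above, $H+\lambda I\succeq3\eta I$ and $\lambda\le3\eta$. Hence
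\begin{equation}\label{eq:adm}
A\succeq\tfrac23H,\qquad A\succeq\eta I,\qquad\|A-H\|\le4\eta .
\end{equation}
We use nothing else about $A$.

\subsection{A Data-independent Ridge Schedule}

Algorithm~\ref{alg} changes only the way in which the released statistics are used. It is told neither $B$ nor $\sigma$. We assume that $\omega:=\eta+k/n\le1/2$.

\begin{algorithm}[h]
\caption{Annealed BoostedAdaSSP}\label{alg}
\begin{algorithmic}
\State \textbf{Input} Data $(X,y)$, privacy parameter $\mu$, threshold $\tau$, number of rounds $T=2m$
\State Release $\widehat H$ and set $\theta_0=0$
\For{$t=0,\dots,T-1$}
\State $\lambda_t=\max\{T\omega,\ \omega^{t/m}\}$ and $A_t=\widehat H+(\eta+\lambda_t)I$
\State $\theta_{t+1}=\theta_t+A_t^{-1}\big(X^*\clip_\tau(y-X\theta_t)+\xi_t\big)$, with $\xi_t$ as in \eqref{eq:boost}
\EndFor
\State \textbf{Return} $\widehat\theta=\frac1m\sum_{t=m}^{T-1}\theta_t$
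\end{algorithmic}
\end{algorithm}

\begin{theorem}
Both BoostedAdaSSP and Algorithm~\ref{alg} are $\mu$-GDP.
\end{theorem}
\begin{proof}
The Gram matrix, its smallest eigenvalue and each clipped gradient have sensitivities at most $\sqrt2/n$, $1/n$ and $2\tau/n$. Their releases have parameters $\mu/\sqrt3$, $\mu/\sqrt3$ and $\mu/\sqrt{3T}$, which compose to $\mu$.
\end{proof}

\section{Theoretical Analysis}\label{sec:theory}

\subsection{The Worst-Case Risk of BoostedAdaSSP}

\begin{theorem}\label{thm:main}
Condition on any value of $A$ satisfying \eqref{eq:adm}.

(a) There is an absolute constant $C$ such that, for every design and all $\tau>0$ and $T\ge1$,
\[
\E\,\cE(\theta_T)\le C\left[\frac{B^2(B+\sigma+\tau)}{\tau T}+B^2\eta+\tau^2T^2\Big(\frac pn+\eta\Big)\right].
\]

(b) Fix $p\ge3$, $\beta$ and any $B,\sigma,\tau>0$. There is $c>0$ such that the following holds whenever $n\mu\ge1/c$. For each $T\ge1$, there is an instance $(X,\theta^*)$ on which
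\[
\cE(\theta_T)\ge c\Big(\frac1T+\frac{T^2}{n\mu}\Big)
\]
with probability at least $1/2$. There is also a single instance on which, for each $T\ge1$, we have $\cE(\theta_T)\ge c(n\mu)^{-1/3}$ with probability at least $1/2$. The instances do not depend on $A$.
\end{theorem}

With the parameters in (b) fixed, the two bounds match for every $T$. To prove them, let $\psi(r)=\E\clip_\tau(r+\eps_1)$. Write $\Delta_t=\theta^*-\theta_t$, and consider the infinite-sample algorithm
\begin{equation}\label{eq:inf}
\bar\Delta_0=\theta^*,\qquad\bar\Delta_{t+1}=\bar\Delta_t-A^{-1}X^*\psi(X\bar\Delta_t).
\end{equation}
Its error is $O(1/T)$, up to the effect of the ridge.

\begin{proposition}\label{prop:upper}
For every design, $\|\bar\Delta_T\|_A\le B\sqrt{(B+\sigma+\tau)/(\tau T)}+4B\sqrt\eta$.
\end{proposition}

For the converse, let $\delta=h^{-2}$ and $\theta^*=Be_1$. Define the design $X(h)$ by the following list, with all remaining rows equal to zero:
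\begin{center}
\begin{tabular}{c|cccc}
row & $\frac12e_1+\delta e_2$ & $\frac14e_1-2\delta e_2$ & $e_2$ & $e_j$, for $3\le j\le p$\\ \hline
copies & $\lfloor n/4\rfloor$ & $\lfloor n/4\rfloor$ & $\lceil nh^{-3}\rceil$ & $\lfloor1/\mu\rfloor$ each
\end{tabular}
\end{center}

\begin{proposition}\label{prop:lower}
There are $c_1,h_0>0$, depending only on $B,\sigma,\tau$, with the following property. If $h\ge h_0$, $h^{-3}\ge40\eta$ and $n\mu\ge4p$, then on $X(h)$ we have $\|\bar\Delta_t\|_H^2\ge c_1/h$ for $1\le t\le c_1h$.
\end{proposition}

The next bound transfers both statements to the actual algorithm.

\begin{proposition}\label{prop:compare}
For every design, $\E\|\Delta_T-\bar\Delta_T\|_A^2\le\tau^2T^2(3p/n+2\eta)$.
\end{proposition}

The three propositions are proved in Appendix~\ref{app:proofs}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) follows from Propositions~\ref{prop:upper} and~\ref{prop:compare}, since $H\preceq\frac32A$.

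For (b), let $N_*=\lfloor c_2(n\mu)^{1/3}\rfloor$, where $c_2$ is a small constant. Given $1\le N\le N_*$, use $X(h)$ with $h=\max\{h_0,N/c_1\}$. Proposition~\ref{prop:lower} applies when $c_2$ is small and $n\mu$ is large. For $T\le N$, it gives $\|\bar\Delta_T\|_H^2\ge c_3/N$, with $c_3$ independent of $c_2$. Proposition~\ref{prop:compare} gives $\E\|\Delta_T-\bar\Delta_T\|_H^2=O(c_2^3/N)$, which is at most $c_3/(8N)$ for small $c_2$. By Markov's inequality,
\begin{equation}\label{eq:early}
\Pr[\cE(\theta_T)\ge c_3/(4N)]\ge1/2\qquad(T\le N).
\end{equation}

The third feature handles large $T$. Summing \eqref{eq:boost} gives
\[
A\theta_T=\sum_{t<T}X^*\clip_\tau(y-X\theta_t)+\sum_{t<T}\xi_t .
\]
The third coordinate of the first sum is at most $\tau T/(n\mu)$ in absolute value. That of the second is a centered Gaussian with standard deviation $\sqrt{12}\,\tau T/(n\mu)$. So $|(A\theta_T)_3|\ge\tau T/(n\mu)$ with probability at least $1/2$. The matrix $H$ is diagonal, and $\|Ae_3\|\le H_{33}+4\eta\le5\eta$. On this event, therefore, $\|\theta_T\|\ge\tau T/(5C_0\sqrt k)$. Since $H\succeq I/(2n\mu)$, for $T\ge10C_0\sqrt kB/\tau$ we obtain
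\begin{equation}\label{eq:late}
\cE(\theta_T)\ge\frac{(\|\theta_T\|-B)^2}{2n\mu}\ge\frac{\tau^2T^2}{200C_0^2k\,n\mu}.
\end{equation}
When $n\mu$ is large, this covers all $T>N_*$. The first claim follows from \eqref{eq:early} and \eqref{eq:late} with $N=\min\{T,N_*\}$, and the second with $N=N_*$.
\end{proof}

\subsection{Optimality of Annealed Boosting}

\begin{theorem}\label{thm:anneal}
Suppose that one of the following holds, for some $\pi_0\in(0,1]$.
\begin{itemize}
\item[(i)] The $\eps_i$ are independent and symmetric, and $\Pr[|\eps_i|\le\tau/2]\ge\pi_0$ for all $i$.
\item[(ii)] The labels are fixed, $\theta^*$ is a least squares solution, and $|\eps_i|\le(1-\pi_0)\tau$ for all $i$.
\end{itemize}
Let $R=3B+200\tau/\pi_0$. For every design and every even $T\ge\frac{48R}{\pi_0\tau}\log(1/\omega)$, with probability at least $1-5\beta$, Algorithm~\ref{alg} satisfies
\[
\cE(\widehat\theta)\le\frac{48R^3}{\pi_0\tau}\left(\frac kn+\frac{C_0\sqrt k}{n\mu}\right).
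\]
\end{theorem}

The proof is in Appendix~\ref{app:proofs}. Gaussian noise satisfies (i) at every threshold. In the setting of Theorem~\ref{thm:main}(b), the risk therefore falls from $(n\mu)^{-1/3}$ to $O(1/(n\mu))$.

No $\mu$-GDP algorithm has a better rate. Take $\lfloor1/\mu\rfloor$ rows equal to $e_1$, let the others be zero, and let $\theta^*=\pm Be_1$. With the same $\eps$, the two datasets differ in at most $1/\mu$ rows. The two output distributions are then within total variation distance $0.4$. For one of the signs, the risk is at least $B^2/(2n\mu)$ with probability at least $0.3$.

\subsection{Misspecified Labels}

Now let the labels be arbitrary and $H$ invertible. Let $\theta^*$ be the least squares solution, so that $X^*\eps=0$ and $\cE$ is the excess empirical squared error. To isolate the bias, run \eqref{eq:boost} with $A=H$ and $\xi_t=0$. For $0\le a<1$, consider all datasets, of any size and dimension, with $\|\theta^*\|\le B$ and $\max_i|\eps_i|\le a\tau$. Let $\gamma(a)$ be the supremum of the $\gamma$ such that, for all $B$ and $\tau$, we have $\cE(\theta_T)=O(T^{-\gamma})$ uniformly over these datasets.

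\begin{theorem}\label{thm:misspec}
(a) If $a\le1/3$, then $\gamma(a)=1$. In this range, for fixed $B\ge4\tau$, the worst-case number of rounds until $\theta_t=\theta^*$ is $\Theta(n^{1/3})$.

(b) If $1/3<a<1$, then $\gamma(a)\ge2(1-a)/(1+a)$. As $a\to1$, we have $\gamma(a)=O\big(1/\log\frac1{1-a}\big)$.
\end{theorem}

The proof is in Appendix~\ref{app:misspec}. The exponent is thus constant on an interval and then decreases to zero. We do not know the value of $a$ at which it first falls below $1$. By Theorem~\ref{thm:anneal}(ii), the annealed algorithm keeps its rate for every $a<1$.

\appendix
\section{Appendix}

\subsection{Omitted Proofs in Section~\ref{sec:theory}}\label{app:proofs}

\subsubsection{Proof of Proposition~\ref{prop:upper}}

We need two lemmas. The first says that a boosting round is nonexpansive. The second gives the rate.

\begin{lemma}\label{lem:nonexp}
Let $A\succ0$ and $A\succeq\frac23H$. Let $\phi:\R^n\to\R^n$ act on each coordinate by a nondecreasing $1$-Lipschitz function. Then $\Delta\mapsto\Delta-A^{-1}X^*\phi(X\Delta)$ is $1$-Lipschitz in $\|\cdot\|_A$.
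\end{lemma}

\begin{lemma}\label{lem:key}
Let $M$ be a linear map between real Hilbert spaces with $\|M\|^2\le3/2$. Let $\Pi_K$ be the projection onto a nonempty closed convex set $K$ with $-K\subseteq\kappa K$, where $\kappa\ge2$. Suppose that $D_0=M^*w$, with $w\in bK$ and $b>0$, and that $D_{t+1}=D_t-M^*\Pi_K(MD_t)$. Then
\[
\|D_T\|^2\le\Big(\|D_0\|^2+\frac{\|w\|^2}{b}\Big)\prod_{t=1}^T\Big(1-\frac2{b+\kappa t}\Big).
\]
The product is $O_{b,\kappa}(T^{-2/\kappa})$, and it equals $b/(b+2T)$ when $\kappa=2$.
\end{lemma}

To apply Lemma~\ref{lem:key}, we write $\psi$ as a mixture of clipping maps. The derivative $\psi'(r)=\Pr[|r+\eps_1|<\tau]$ is even and decreases strictly to zero on $[0,\infty)$. Define a measure $\nu$ on $(0,\infty)$ by $\nu((s,\infty))=\psi'(s)$. Its mass is at most $1$, and
\[
\psi(r)=\int\clip_s(r)\,d\nu(s),\qquad\int s\,d\nu=\psi(\infty)=\tau,\qquad
\int s^2d\nu=\E\int_{-\tau}^{\tau}|u-\eps_1|\,du\le\tau(\tau+2\sigma).
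\]
Let $M$ map $(\R^p,\|\cdot\|_A)$ to $L^2(\mathrm{Unif}[n]\times\nu)$ by $(MD)(i,s)=x_i^\top D$. Then $\|M\|^2\le3/2$ and $M^*g=A^{-1}X^*\int g(\cdot,s)\,d\nu(s)$. With $K=\{g:|g(i,s)|\le s\}$, the iteration of Lemma~\ref{lem:key} is that of \eqref{eq:inf}.

Take $w(i,s)=s\,x_i^\top\theta^*/\tau$, $b=B/\tau$ and $\kappa=2$. Then $D_0=A^{-1}H\theta^*$. We have $\|D_0\|_A^2\le\frac32B^2$ by \eqref{eq:adj}, and $\|w\|^2\le B^2(\tau+2\sigma)/\tau$. The lemma gives
\[
\|D_T\|_A^2\le\frac{b\|D_0\|_A^2+\|w\|^2}{2T}\le\frac{B^2(B+\sigma+\tau)}{\tau T}.
\]
By Lemma~\ref{lem:nonexp} and \eqref{eq:adm},
\[
\|\bar\Delta_T-D_T\|_A\le\|\theta^*-D_0\|_A=\|(A-H)\theta^*\|_{A^{-1}}\le4B\sqrt\eta .
\]
This proves the proposition, given the two lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:nonexp}]
Let $D=\Delta-\Delta'$ and $g=\phi(X\Delta)-\phi(X\Delta')$. Then $\langle g,XD\rangle_n\ge\|g\|_n^2$. By \eqref{eq:adj},
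\[
\|D-A^{-1}X^*g\|_A^2\le\|D\|_A^2-2\|g\|_n^2+\tfrac32\|g\|_n^2\le\|D\|_A^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Put $E_t=\|D_t\|^2$, $g_t=\Pi_K(MD_t)$ and $o_t=MD_t-g_t$. The assumptions imply $0\in K$. The defining property of the projection then gives
\[
N_t:=\langle g_t,o_t\rangle=\max_{g\in K}\langle g,o_t\rangle\ge0 .
\]
Expanding the update,
\[
E_t-E_{t+1}=2\langle g_t+o_t,g_t\rangle-\|M^*g_t\|^2\ge2N_t+\tfrac12\|g_t\|^2 .
\]
Let $z_t=w-\sum_{s<t}g_s$ and $b_t=b+\kappa t$. Then $D_t=M^*z_t$, and $z_t\in b_tK$ by convexity. Hence
\begin{align*}
2E_t=2\langle z_t,g_t\rangle+2\langle z_t,o_t\rangle
&\le\|z_t\|^2-\|z_{t+1}\|^2+\|g_t\|^2+2b_tN_t\\
&\le\|z_t\|^2-\|z_{t+1}\|^2+b_{t+1}(E_t-E_{t+1}),
\end{align*}
where the last step uses $b_{t+1}\ge2$. Set $Q_t=E_t+\|z_t\|^2/b_t$. Since $b_t\le b_{t+1}-2$, rearranging gives
\[
b_{t+1}Q_{t+1}\le(b_{t+1}-2)E_t+\|z_t\|^2\le(b_{t+1}-2)Q_t .
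\]
Iterating this and using $E_T\le Q_T$ completes the proof.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:lower}}

For later use, we list the only facts that the proof needs.
\begin{itemize}
\item The function $\psi$ is odd, nondecreasing, $1$-Lipschitz, bounded by $\tau$ and concave on $[0,\infty)$. Also $b_0:=2\psi(B/4)-\psi(B/2)>0$, which holds here by strict concavity.
\item We have $n\ge h^3$, $\|A-H\|\le h^{-3}/10$ and $\|A^{-1}(A-H)\|\le4$.
\item Features $3,\dots,p$, if present, contribute a vector of norm at most $\tau h^{-3}$ to $X^*\psi(X\bar\Delta)$. Here that norm is at most $\tau\sqrt p/(n\mu)\le\tau\eta$.
\end{itemize}
Implied constants depend only on $\tau$ and $b_0$, and $h$ is large. The listed rows fit within $n$ rows because $n\mu\ge4p$.

Let $q=\lfloor n/4\rfloor/n\in[1/5,1/4]$ and $\rho=\lceil nh^{-3}\rceil/n\le2h^{-3}$. The matrix $H$ is diagonal, with
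\[
H_{11}=5q/16,\qquad H_{22}=5q\delta^2+\rho\in[h^{-3},3h^{-3}].
\]
Put $\Gamma=A^{-1}$. From $\Gamma H=I-\Gamma(A-H)$ we get first $\|\Gamma e_j\|\le5/H_{jj}$, and then $|H_{jj}\Gamma_{jj}-1|\le h^{-3}/(2H_{jj})$. In particular, $h^3/6\le\Gamma_{22}\le3h^3/2$.

Let $(u,v)$ be the first two coordinates of $\bar\Delta$. The first two coordinates of $X^*\psi(X\bar\Delta)$ are
\begin{align*}
G_1&=q\big[\tfrac12\psi(u/2+\delta v)+\tfrac14\psi(u/4-2\delta v)\big]=O(1),\\
G_2&=q\delta\big[\psi(u/2+\delta v)-2\psi(u/4-2\delta v)\big]+\rho\,\psi(v)=O(\delta).
\end{align*}
The bounds on $\Gamma$ show that one round gives
\begin{equation}\label{eq:uv}
u^+=u-G_1/H_{11}+O(\delta),\qquad v^+=v-\Gamma_{22}G_2+O(1).
\end{equation}
Initially $(u_0,v_0)=(B,0)$ and $G_2=-q\delta b_0$. Hence $v_1\ge b_0h/30-O(1)\ge b_0h/40$.

It remains to show that $v$ falls slowly. Fix $1\le t\le h$ and let $V=\max_{s\le t}|v_s|$, so that $h=O(V)$. For $s\le t$, put $\tilde u_s=u_s+8\delta V$. Monotonicity of $\psi$ and the bound $\psi(r)\le r_+$ give $G_1\le H_{11}(\tilde u_s)_+$ in round $s$. By \eqref{eq:uv},
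\[
\tilde u_{s+1}\ge\min\{\tilde u_s,0\}-O(\delta)\qquad(s<t).
\]
Therefore $u_s\ge-8\delta V-O(\delta h)\ge-O(\delta V)$.

The quantity $\psi(u/2)-2\psi(u/4)$ is nonpositive for $u\ge0$ by concavity, and is at most $|u|/2$ for $u<0$. Using the Lipschitz property, we obtain
\[
G_2\le q\delta\big[O(\delta V)+5\delta V\big]+\rho\tau=O(h^{-4}V).
\]
So \eqref{eq:uv} gives $v_{s+1}\ge v_s-CV/h$ for $s<t$, with a constant $C\ge1$.

If $t\le h/(2C)$, then $v$ cannot fall by more than $V/2$ between any two times up to $t$. As $v_0=0$, the maximum defining $V$ is attained at a positive value. It follows that $v_t\ge V/2\ge b_0h/80$, and so
\[
\|\bar\Delta_t\|_H^2\ge H_{22}v_t^2\ge b_0^2/(6400h).\tag*{\qed}
\]

\subsubsection{Proof of Proposition~\ref{prop:compare}}

Let $F(\Delta)=\Delta-A^{-1}X^*\clip_\tau(\eps+X\Delta)$, which is nonexpansive by Lemma~\ref{lem:nonexp}. Let $\tilde\Delta_t=F^t(\theta^*)$. We have
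\[
\bar\Delta_{t+1}=F(\bar\Delta_t)+A^{-1}X^*\zeta_t,\qquad\zeta_t=\clip_\tau(\eps+X\bar\Delta_t)-\psi(X\bar\Delta_t).
\]
Given $A$, the vector $\bar\Delta_t$ is deterministic, and $\eps$ is independent of $A$. So the coordinates of $\zeta_t$ are independent and centered, with variance at most $\tau^2$. Thus
\[
\E\|X^*\zeta_t\|_{A^{-1}}^2\le\tau^2\tr(A^{-1}H)/n\le3\tau^2p/(2n).
\]
Nonexpansiveness and Minkowski's inequality give $\E\|\tilde\Delta_T-\bar\Delta_T\|_A^2\le3\tau^2T^2p/(2n)$.

Next, $\Delta_{t+1}=F(\Delta_t)-A^{-1}\xi_t$, where $\xi_t$ is centered and independent of $\eps$ and the past. Therefore
\[
\E\|\Delta_T-\tilde\Delta_T\|_A^2\le T\sigma_T^2\tr(A^{-1})\le T\sigma_T^2p/\eta\le\tau^2T^2\eta .
\]
The two estimates together give the claim. \qed

\subsubsection{Proof of Theorem~\ref{thm:anneal}}

Let $\alpha=\pi_0\tau/(24R)$, $S=\widehat H+\eta I$ and $\bar\eps=\clip_\tau(\eps)$. Let $P$ be the orthogonal projection onto the column space of $X$. Define
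\[
\Delta_t^+=\Delta_t-A_t^{-1}X^*\clip_\tau(\eps+X\Delta_t),
\]
so that $\Delta_{t+1}=\Delta_t^+-A_t^{-1}\xi_t$.

\paragraph{Five events.} We use two published inequalities. First, suppose that $z$ has independent centered $\varsigma^2$-subgaussian coordinates, and that $Q$ is an orthogonal projection of rank at most $r$. Then $\|Qz\|^2\le3\varsigma^2(r+\log(1/\beta))$ with probability at least $1-\beta$ \cite{HKZ12}. Second, independent random symmetric matrices satisfy $\E\tr\exp(\sum_iY_i)\le\tr\exp(\sum_i\log\E e^{Y_i})$ \cite[Lemma 3.4]{Tro12}.

Note that $k\sigma_T^2\le\frac34\tau^2T\omega^2$ and $\lambda_t\ge T\omega$. Each of the following events has probability at least $1-\beta$.
\begin{enumerate}
\item $H\preceq S\preceq H+2\eta I$, by the choice of $\eta$.
\item $\|P\bar\eps\|_n^2\le3\tau^2\omega$. In case (i), this is the first inequality. In case (ii), $P\bar\eps=P\eps=0$.
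\item $\sum_{t<T}\|\xi_t\|^2\le3\tau^2(T\omega)^2$, again by the first inequality.
\item All partial sums of $Z_t=-2\lambda_t^{-1}\langle\Delta_t^+,\xi_t\rangle\mathbf 1\{\|\Delta_t^+\|\le R\}$, over $t<T$, are at most $3\tau R$. Indeed, the $Z_t$ are conditionally centered Gaussians with total variance at most $3\tau^2R^2/k$. The exponential maximal inequality bounds the failure probability by $e^{-3k/2}$.
\item In case (i), $\frac1n\sum_i\chi_ix_ix_i^\top\succeq\frac{\pi_0}2H-\omega I$, where $\chi_i=\mathbf 1\{|\eps_i|\le\tau/2\}$. To see this, take $Y_i=(\pi_0/2-\chi_i)x_ix_i^\top$. For $0\le s\le1$,
\[
\E e^{(\pi_0/2-\chi_i)s}\le\exp\big(\pi_0s/2-\pi_0(1-e^{-1})s\big)\le1,
\]
so $\E e^{Y_i}\preceq I$. The second inequality and Markov's inequality give $\lambda_{\max}(\sum_iY_i)\le\log(p/\beta)\le k$ with probability at least $1-\beta$.
\end{enumerate}
From now on, assume that all five hold.

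\paragraph{One round.} Suppose that $\|\Delta_t\|\le R$. Let $r_t=X\Delta_t$ and $g=\clip_\tau(\eps+r_t)-\bar\eps$. Then $\|g\|_n^2\le\langle g,r_t\rangle_n$, and every product $g_ir_{t,i}$ is nonnegative. In case (i), we have $g_ir_{t,i}\ge\tau r_{t,i}^2/(2R)$ whenever $\chi_i=1$. In case (ii), we have $g_ir_{t,i}\ge\pi_0\tau r_{t,i}^2/R$ for all $i$. In both cases,
\[
\langle g,r_t\rangle_n\ge6\alpha\|r_t\|_n^2-\tau R\omega/2 .
\]
Since $A_t\succeq H$ and $X^*\bar\eps=X^*P\bar\eps$, inequality \eqref{eq:adj} gives
\begin{align*}
\|\Delta_t^+\|_{A_t}^2&\le\|\Delta_t\|_{A_t}^2-2\langle g+P\bar\eps,r_t\rangle_n+\tfrac32\|g\|_n^2+3\|P\bar\eps\|_n^2\\
&\le\|\Delta_t\|_{A_t}^2-\tfrac12\langle g,r_t\rangle_n+\alpha\|r_t\|_n^2+(3+1/\alpha)\|P\bar\eps\|_n^2\\
&\le\|\Delta_t\|_{A_t}^2-2\alpha\|r_t\|_n^2+82\tau R\omega/\pi_0 .
\end{align*}

\paragraph{The potential.} Set $\lambda_{-1}=\lambda_0$, and define
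\[
V_t=\|\Delta_t\|^2+\|\Delta_t\|_S^2/\lambda_{t-1},\qquad d_t=1/\lambda_t-1/\lambda_{t-1}\ge0 .
\]
The assumption on $T$ gives $\lambda_t/\lambda_{t-1}\ge\omega^{1/m}\ge1-\alpha$, so $d_t\le\alpha/\lambda_t$. Also $\sum_td_t\le1/(T\omega)$. We have
\[
\|\Delta_t\|_{A_t}^2/\lambda_t=V_t+d_t\|\Delta_t\|_S^2\le V_t+\alpha\|r_t\|_n^2/\lambda_t+2\eta R^2d_t .
\]
Lowering the ridge thus costs only half of the gain from the round. Whenever $\|\Delta_t\|\le R$,
\begin{equation}\label{eq:half1}
\|\Delta_t^+\|^2\le\frac{\|\Delta_t^+\|_{A_t}^2}{\lambda_t}\le V_t-\frac{\alpha\|r_t\|_n^2}{\lambda_t}+2\eta R^2d_t+\frac{82\tau R}{\pi_0T}.
\end{equation}
Whenever $\|\Delta_t^+\|\le R$, expanding the noise step gives
\begin{equation}\label{eq:half2}
\|\Delta_{t+1}\|^2\le V_{t+1}\le\frac{\|\Delta_t^+\|_{A_t}^2}{\lambda_t}+Z_t+\frac{\|\xi_t\|^2}{(T\omega)^2}.
\end{equation}
We have $V_0\le3B^2$ and $T\ge10$. So $V_0$, plus any partial sum of the error terms in \eqref{eq:half1} and \eqref{eq:half2}, is at most
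\[
3B^2+\frac{2R^2}T+\frac{82\tau R}{\pi_0}+3\tau R+3\tau^2\le\Big(\frac13+\frac15+\frac{88}{200}\Big)R^2<R^2 .
\]
Applying \eqref{eq:half1} and \eqref{eq:half2} alternately, we see by induction that every $\Delta_t$ and $\Delta_t^+$ has norm at most $R$. The same induction gives $\alpha\sum_{t<T}\|r_t\|_n^2/\lambda_t\le R^2$. For $t\ge m$ we have $\lambda_t=T\omega$. By convexity,
\[
\cE(\widehat\theta)\le\frac1m\sum_{t=m}^{T-1}\|r_t\|_n^2\le\frac{2R^2\omega}\alpha=\frac{48R^3\omega}{\pi_0\tau}.\tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:misspec}}\label{app:misspec}

\paragraph{Upper bounds on the error.} Apply Lemma~\ref{lem:key} to $M=X:(\R^p,\|\cdot\|_H)\to(\R^n,\|\cdot\|_n)$, with
\[
K=\prod_i[-\tau-\eps_i,\tau-\eps_i],\qquad w=X\theta^*,\qquad b=\frac B{(1-a)\tau},\qquad\kappa=\max\Big\{2,\frac{1+a}{1-a}\Big\}.
\]
Here $\Pi_K(r)=\clip_\tau(\eps+r)-\eps$ and $X^*\eps=0$, so $D_t=\Delta_t$. The lemma gives $\cE(\theta_T)=O(T^{-2/\kappa})$, and hence $\gamma(a)\ge2/\kappa$.

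Now let $a\le1/3$. Write $r=X\Delta_t$ and $g=\Pi_K(r)$, and let $\ell_t$ be the unnormalized Euclidean norm of $r$. By \eqref{eq:adj}, $\ell_{t+1}^2\le\ell_t^2-\sum_ig_ir_i$. If $\ell_t\ge2\tau/3$, then $g_ir_i\ge2\tau r_i^2/(3\ell_t)$, and so $\ell_{t+1}\le\ell_t-\tau/3$. Otherwise nothing is clipped, and $\theta_{t+1}=\theta^*$. After $\lceil n^{1/3}\rceil$ rounds, the $O(1/T)$ bound gives $\ell_t=O(n^{1/3})$. So $O(n^{1/3})$ further rounds suffice.

\paragraph{Tightness in (a).} Take $\eps=0$, $\theta^*=4\tau e_1$ and the first two features of $X(h)$, with $h=n^{1/3}$. The facts listed in the proof of Proposition~\ref{prop:lower} hold with $\psi=\clip_\tau$, $A=H$ and $b_0=\tau$. The error is therefore $\Omega(1/h)$ for $\Omega(h)$ rounds. This gives $\gamma(a)\le1$ and the lower bound of $\Omega(n^{1/3})$ rounds.

\paragraph{Slow convergence in (b).} We build a chain of features, each of which passes a larger error to the next. Let $\tau=1$ and $a=1-\delta$, where $1/\delta>40$ is an integer. The features are indexed by $0,\dots,J$, and $\theta^*=100e_0$. For $j=1,\dots,J$, block $j$ consists of
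\[
\text{the two rows }\pm e_{j-1}-\delta e_j\text{, each of weight }\delta^{2j-2},\qquad
\text{the row }\frac{\delta^{j+1}}{100}e_j\text{, of weight }200\delta^{j-2}.
\]
The weights are rational, so they can be realized by repeating rows. Their sum $W$ is at most $300/\delta$. Halving the rows and doubling $\theta^*$ enforces $\|x_i\|\le1$ without changing any prediction, so we ignore that constraint.

Set $y_i=x_i^\top\theta^*-a$. The weighted rows sum to zero. Hence $\theta^*$ is the least squares solution, and all its residuals equal $-a$. We may therefore run the iteration with
\[
\phi(r)=\clip_1(r-a)+a=\min\{\max\{r,-\delta\},\,2-\delta\}
\]
applied to $X\Delta$. The matrix $WH$ is diagonal, with entries $h_0=2$ and $h_j\in[2\delta^{2j},5\delta^{2j}]$.

Write $u_j$ for coordinate $j$ of $\Delta$. The error is nonincreasing by Lemma~\ref{lem:nonexp}, so $|u_j|\le100\delta^{-j}$ at all times. It follows that the last row of block $j$ contributes at most $2\delta^{2j}$ in absolute value to $h_j(u_j^+-u_j)$. So does block $j+1$. Thus $u_0$ falls by at most $1$ per round, and for $j\ge1$,
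\[
h_j(u_j^+-u_j)\ge\delta^{2j-1}\big[\phi(u_{j-1}-\delta u_j)+\phi(-u_{j-1}-\delta u_j)\big]-4\delta^{2j}.
\]
The bracket is always at least $-2\delta$. It is at least $2-2\delta$ when $\delta u_j\le|u_{j-1}|-2$. This yields two rules.
\begin{itemize}
\item No coordinate falls by more than $3$ in a round.
\item If $\delta u_j\le|u_{j-1}|-2$, then $\delta u_j$ rises by at least $(2-6\delta)/5\ge1/3$.
\end{itemize}
Together they imply $\delta u_j\ge-3$ at all times, for $j\ge1$.

Suppose that $u_{j-1}\ge L\ge100$ at some time. By the first rule, $u_{j-1}\ge L/2$ at that time and the next $\lfloor L/6\rfloor$ times. If $\delta u_j<L/40$ at all of these times, then the second rule raises $\delta u_j$ to at least $L/18-3\ge L/40$. In either case, $u_j$ reaches $L/(40\delta)$.

By induction, $u_J$ reaches $L_J=100(40\delta)^{-J}$. It is still at least $L_J/2$ after $\lfloor L_J/6\rfloor$ further rounds. Since the error is nonincreasing,
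\[
\cE(\theta_T)\ge\frac{h_JL_J^2}{4W}\ge\delta\,40^{-2J}\qquad\text{for all }T\le(40\delta)^{-J}.
\]
Letting $J\to\infty$ gives $\gamma(1-\delta)\le2\log40/\log(1/(40\delta))$. As $\gamma$ is nonincreasing, this proves (b). \qed

\subsection{Why the Ridge Must Vary}

No constant ridge restores geometric convergence. Consider \eqref{eq:inf} with $A=H+\lambda I$, a horizon $T$, and $n$ large. If $\lambda\le cT^{-3}$ for a small constant $c$, then the proof of Proposition~\ref{prop:lower} applies to the first two features of $X(h)$, with $h$ of order $T$. It gives error $\Omega(1/T)$. Otherwise, take a single feature equal to $x$ on every row, where $x^2=\min\{1,\lambda/(2T)\}$, and take $\theta^*=B$. Each round multiplies $\bar\Delta$ by a factor in $[1-1/(2T),1]$. The error after $T$ rounds is then at least $x^2B^2/4=\Omega(T^{-4})$.

\end{document}
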